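# MODEL VALIDATION, CRITICAL VALUES, AND FAT TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent learns with a constant gain, tests her current model each period, and draws a new one when it is rejected. Cho and Kasa (2015) find that, as the gain vanishes, the model with the largest large deviations rate function is used almost always. Their result needs exponential moments and a critical value of the order of the inverse gain. This paper proves a dominance theorem for shocks whose contribution to the score has finite variance, and for critical values that may diverge arbitrarily slowly. It assumes locally contracting data, stable self-confirming equilibria, and small convex acceptance regions, and it counts the periods in which a model is under test. The theorem ranks models by an index computed from one Lyapunov equation. We give a tail condition that is necessary and sufficient for this ranking to be correct in every model class. If all models are exposed to the same power-law shocks, dominance breaks down once the critical value exceeds an explicit multiple of the logarithm of the inverse gain. Clipping the scores restores it under finite variance alone.

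JEL Classification Numbers: C120, E590

## 1. Introduction

Which model does a policymaker end up with if she keeps each one until the data reject it? Cho and Kasa (2015), henceforth CK, pose this question for an economy whose data respond to her beliefs. Coefficients are updated with a small gain $\epsilon$, and a model is rejected when they escape from its self-confirming equilibrium (SCE). The main result, CK's Propositions 4.9 and 4.10, is that the model with the largest escape cost takes over as $\epsilon\to0$.[^1]

Three restrictions limit this result. First, it needs a moment generating function for the scores (their Assumption 4.4). Its two-sided estimate of escape times needs bounded shocks (their Proposition 4.5), and a one-sided estimate cannot rank models. Second, the acceptance region stays fixed as $\epsilon\to0$. On the usual chi-squared scale, this means a critical value $c$ of order $1/\epsilon$. Third, the escape cost solves a nonlinear partial differential equation.

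This paper removes all three restrictions when acceptance regions are small and convex, the data are locally contracting, and each SCE is stable. Under a finite variance condition, it proves the following.

1. Each model has an explicit index $\rho_i$. Under a joint condition on $c$ and the tails of the shocks, long-run shares of tested periods satisfy $\log(\bar p_i/\bar p_j)=(\rho_i-\rho_j)c+o(c)$.
2. This condition cannot be weakened. Whenever it fails, there is a model class in which a model with a lower index dominates along a subsequence.
3. If all models are exposed to shocks with the same power-law tail, dominance has a sharp boundary at $c$ of order $\log(1/\epsilon)$. CK's calibration lies on the side where no model dominates.
4. If the agent clips her scores at a suitable level, the first conclusion holds with no further condition on the tails.

[^1]: Numbered references to CK follow their June 2014 manuscript.

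### 1.1. A Motivating Example

There are two forecasting models. Under model $i$, the outcome and the forecast obey

$$y_{n+1}=f_i\beta_n+W_{n+1},\qquad \beta_{n+1}=\beta_n+\epsilon(y_{n+1}-\beta_n),$$

where the shocks are i.i.d. with mean zero and variance $\sigma^2$. Model 1 has no feedback, $f_1=0$, and model 2 has $f_2=1/2$. Both have their SCE at zero. A model is rejected when $2\beta_n^2/(\epsilon\sigma^2)\ge c$. Let $c\to\infty$ and $\epsilon c\to0$.

The indices turn out to be $\rho_i=(1-f_i)/2$. With Gaussian shocks, model 1 dominates at every such critical value.

Now let the shocks be Student-$t$ with five degrees of freedom, and write $c=\gamma\log(1/\epsilon)$. Model 1 still dominates if $\gamma<6$. If $\gamma>6$, both models keep shares bounded away from zero. The same is true under CK's calibration, $\epsilon c=\delta^2$, for any small fixed $\delta$. If the agent clips unusually large forecast errors, model 1 dominates again.

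### 1.2. Lessons

A more conservative test need not discriminate better. Raising $c$ suppresses the gradual escapes that reveal differences in feedback. Eventually the only remaining cause of rejection is a single outlier, which threatens both models alike. Clipping removes this cause and leaves the gradual escapes unchanged.

Section 2 explains the scales involved and the limits of the results. Section 3 states the assumptions, and Section 4 the theorems. Section 5 specializes them to least squares learning, and Section 6 to Sargent's (1999) Phillips curve. Section 7 credits earlier work and Section 8 concludes. The main proofs are in the appendices.

## 2. Overview

### 2.1. Critical Values

Estimates normally lie within a distance of order $\sqrt\epsilon$ of the SCE. A quadratic test with critical value $c$ rejects at a distance of order

$$\delta=\sqrt{\epsilon c}.$$

We consider arbitrary sequences along which

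$$c\to\infty\quad\text{and}\quad\delta\to0. \tag{2.1}$$

Since the sequences are arbitrary, the results also cover CK's limit for all sufficiently small fixed $\delta$ (Corollary 4.6).

### 2.2. Gradual Escapes and Outliers

Heuristically, a rejection can come about in two ways. About $1/\epsilon$ ordinary shocks can push in the same direction. This has probability of order $e^{-\rho c}$, where $\rho$ depends only on feedback and covariances. Alternatively, about $c/s$ scores can each be as large as $s/\delta$, for some $s$ between $1$ and $c$. Our tail condition says that the second route is negligible for every $s$.

### 2.3. Scope

The results extend CK's theorem in tails and in critical values, but they do not contain all of it. We do not treat large fixed acceptance regions or data that fail to contract. We estimate survival times and long-run shares, and do not prove that survival times are asymptotically exponential. As in CK's Section 5.5, rejections are triggered by escapes of the agent's estimates. These may include a moving average of scores with gain $\epsilon$, but not a statistic with a faster gain.

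## 3. A General Framework

The model class $\mathcal M$ is finite. Shocks $W_n\in\mathbb R^l$ are i.i.d. While a given model is under test, the data $X_n$ and the model's state $\beta_n\in\mathbb R^d$ obey

$$X_{n+1}=F(\beta_n,X_n,W_{n+1}),\qquad \beta_{n+1}=\beta_n+\epsilon\,[G(\beta_n,X_n,W_{n+1})]_M. \tag{3.1}$$

We call $G$ the score. The state contains coefficients and any auxiliary statistics. The map $[y]_M=y\min\{1,M/|y|\}$ clips the score at level $M$, and $M=\infty$ is CK's rule. The functions $F,G$ and the dimension $d$ depend on the model. We omit the model index where possible, and place each SCE at $\beta=0$.

**Assumption 3.1.** *The functions $F$ and $G$ are continuously differentiable. There are constants $r_0>0$, $\varrho\in(0,1)$, $k\ge1$ and $C$, and a norm on the data space, such that for $|\beta|\le r_0$ and $N=1+|x|+|w|$,*

$$\|F_x\|\le\varrho,\quad |F(\beta,0,w)|\le C(1+|w|),\quad \|F_\beta\|\le CN,$$

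$$|G|+\|G_\beta\|\le CN^k,\quad \|G_x\|\le CN^{k-1}.$$

*The exponent $k$ is common to all models, and $\xi=(1+|W|^2)^{k/2}$ satisfies $E\xi^2<\infty$.*

The variable $\xi$ measures how much a shock can contribute to the score. Estimating a mean has $k=1$, and least squares has $k=2$.

### 3.1. Mean Dynamics and Self-Confirming Equilibria

For fixed $\beta$ near zero, the data have a unique stationary distribution. Let $g(\beta)$ be the stationary mean of $G$. It is continuously differentiable (Appendix A). Let $\Sigma$ be the long-run covariance matrix of $G$ at $\beta=0$.

**Assumption 3.2.** *We have $g(0)=0$, all eigenvalues of $A=g'(0)$ have negative real parts, and $\Sigma\neq0$.*

The matrix $\Sigma$ may be singular. The shocks need not have a density, and every model may be misspecified.

### 3.2. Model Validation

Each model has a bounded, open, convex set $D$ containing the origin. Counting time from the start of testing, the model is rejected at

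$$\tau=\min\{n:\beta_n\notin\delta D\}.$$

For example, $D=\{z:z'Qz<1\}$ gives the test that rejects when $\beta_n'Q\beta_n/\epsilon\ge c$.

### 3.3. Model Selection

A newly selected model needs time to settle near its SCE. CK deal with this through their Assumptions 4.8 and C.1. We use the following condition.

**Assumption 3.3.** *After a rejection, each model is selected with conditional probability at least $\underline\pi>0$. An almost surely finite transition phase follows. Testing then starts from a state with $|X|\le R_0$ and $|\beta|\le\omega(c)\delta$. Here $R_0$ is a constant and $\omega(c)\to0$ as $c\to\infty$.*

For instance, the new model can be held at its SCE until $|X|\le R_0$, with $R_0$ large. Selection probabilities may depend on the entire history.

Fix $\epsilon$ and $c$, and compute each model's share of the first $n$ tested periods. A *long-run share vector* $\bar p$ is any limit point as $n\to\infty$. Statements about $\bar p$ hold almost surely, for all limit points, with nonrandom error bounds. Model $i$ is *dominant* if $\bar p_i\to1$.

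In our results the longest mean survival time is much larger than $1/\epsilon$. Transitions of average length $O(1/\epsilon)$, as in CK's Assumption C.1, therefore occupy a vanishing fraction of calendar time.

## 4. Analysis

Assumptions 3.1–3.3 are in force throughout. Limits are taken along (2.1) unless stated otherwise. Estimates of $\tau$ are uniform over the starting states in Assumption 3.3.

### 4.1. An Index of Durability

Let $\mathcal C$ solve the Lyapunov equation

$$A\mathcal C+\mathcal CA'+\Sigma=0.$$

Let $D^\circ=\{v:v\cdot z\le1\text{ for all }z\in D\}$. The model's *index* is

$$\rho=\frac{1}{2\max_{v\in D^\circ}v'\mathcal Cv}\in(0,\infty). \tag{4.1}$$

For the quadratic test above, $\rho=1/(2\lambda_{\max}(Q\mathcal C))$.

### 4.2. Tails and Clipping

The tail condition is

$$\max_{1\le s\le c}\Big[\delta^{-2}P(\xi>s/\delta)\Big]^{1/s}\longrightarrow0. \tag{T}$$

Equivalently, for every $K$, we eventually have $P(\xi>s/\delta)\le\delta^2e^{-Ks}$ for all $s\in[1,c]$. Direct substitution gives the following cases.

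| Tail of $\xi$ | Condition (T) holds |
|---|---|
| $Ee^{a\xi}<\infty$ for some $a>0$ | along every sequence (2.1) |
| $-\log P(\xi>t)\asymp t^{a}$, $0<a<1$ | if and only if $c=o(\epsilon^{-a/(2-a)})$ |
| $E\xi^{\alpha}<\infty$ for some $\alpha>2$ | if $c=o(\log(1/\epsilon))$ |
| $E\xi^2<\infty$ | if $c$ diverges slowly enough |

**Definition 4.1.** *A level $M=M(\delta)$ is admissible if, as $\delta\to0$, we have $M\delta\to0$ and $E[\xi^2;\xi>aM]=o(M^2\delta^2)$ for every $a>0$.*

The level $M=1/(\delta\log(1/\delta))$ is admissible for every distribution with $E\xi^2\log^2\xi<\infty$. An admissible level always exists: take the larger of $\delta^{-3/4}$ and $\delta^{-1}E[\xi^2;\xi>\delta^{-1/2}]^{1/4}$.

### 4.3. Dominant Models

We begin with survival times.

**Proposition 4.2.** *If $M=\infty$ or $M$ is admissible, then $\limsup c^{-1}\log(\epsilon E\tau_i)\le\rho_i$. Suppose further that either*

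*(a) $M=\infty$ and (T) holds, or*

*(b) $M$ is admissible.*

*Then $c^{-1}\log(\epsilon E\tau_i)\to\rho_i$, and $c^{-1}\log(\epsilon\tau_i)\to\rho_i$ in probability.*

*Proof.* See Appendix C. □

The next proposition is the main result.

**Proposition 4.3.** *Under (a) or (b), for all $i,j\in\mathcal M$,*

$$\log\frac{\bar p_i}{\bar p_j}=(\rho_i-\rho_j)\,c+o(c).$$

*In particular, a model whose index exceeds all the others is dominant.*

*Proof.* See Appendix C. □

### 4.4. Necessity of the Tail Condition

**Proposition 4.4.** *Let $M=\infty$. Fix $k$, a shock distribution with $E\xi^2<\infty$, and a sequence (2.1) along which (T) fails. There are two models satisfying Assumptions 3.1 and 3.2, with $\rho_1>\rho_2$, such that model 2 is dominant along a subsequence.*

*Proof.* See Appendix D. □

Thus, without clipping, the index selects the dominant model in every class with a unique largest index if and only if (T) holds.

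### 4.5. Fat Tails

Say that a model is *exposed* if, for each $R$, there is an $a>0$ such that

$$P(|G(\beta,x,W)|>t)\ge aP(\xi>t)$$

for all large $t$, uniformly in $|\beta|\le r_0$ and $|x|\le R$. Both models in Section 1.1 are exposed.

**Proposition 4.5.** *Let $M=\infty$, let $P(\xi>t)$ be regularly varying with index $-\alpha$, where $\alpha>2$, and let every model be exposed. For each $\eta>0$ there is a constant $C$ such that, eventually,*

$$\frac1C\min\left\{\frac{e^{(\rho_i-\eta)c}}{\epsilon},\frac1{P(\xi>\delta/\epsilon)}\right\}\le E\tau_i\le C\min\left\{\frac{e^{(\rho_i+\eta)c}}{\epsilon},\frac1{P(\xi>\delta/\epsilon)}\right\}. \tag{4.2}$$

*Suppose $\rho_1>\rho_2\ge\rho_3\ge\cdots$, and put $\gamma^*=(\alpha-2)/(2\rho_2)$.*

1. *If $\limsup c/\log(1/\epsilon)<\gamma^*$, then model 1 is dominant.*
2. *If $\liminf c/\log(1/\epsilon)>\gamma^*$, then $\bar p_1$ and $\bar p_2$ stay bounded away from zero.*

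*Proof.* See Appendix C. □

The boundary depends on the second largest index. Dominance survives as long as the runner-up is still being removed by gradual escapes.

### 4.6. Fixed Acceptance Regions

We now return to CK's limit.

**Corollary 4.6.** *Hold $\delta$ fixed and let $\epsilon\to0$. There is a $\delta_0>0$ such that the following hold for each $\delta\le\delta_0$.*

1. *Suppose that $M=\infty$ and $\xi$ has an exponential moment, or that $M=M(\delta)$ is admissible. Then a model whose index exceeds all the others is dominant.*
2. *Under the hypotheses of Proposition 4.5, every model's share stays bounded away from zero.*

*Proof.* See Appendix C. □

Part 1 covers least squares with Gaussian shocks. Part 2 shows that CK's conclusion can fail without their moment assumption.

## 5. The Linear Case

Suppose the data follow a vector autoregression whose matrices depend smoothly on the agent's coefficients $\gamma$, and which is stable at the SCE. The agent updates $\gamma$ and a second moment matrix $R$ by recursive least squares, with $R$ nonsingular at the SCE. Her regression may omit variables. If the shocks have four moments, Assumption 3.1 holds with $k=2$.

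Let $\mathcal T$ be the Jacobian, at the SCE, of the map from perceived to best-fitting coefficients. We assume that $\mathcal T-I$ is stable. Let $\Omega$ be the long-run covariance of the least squares update term at the SCE, and assume that it is nonsingular.

Consider a score test. The agent tracks

$$q_{n+1}=(1-\epsilon)q_n+(\gamma_{n+1}-\gamma_n)$$

and rejects when $4q_n'\Omega^{-1}q_n/\epsilon\ge c$. The state $\beta$ is the deviation of $(\gamma,R,q)$ from its SCE value. To make the acceptance region bounded we add a safeguard, and take

$$D=\{4q'\Omega^{-1}q<1,\ |\beta|<K\}.$$

Let $\mathcal C_q$ be the stationary covariance of $q$ in the linear system

$$d\gamma=(\mathcal T-I)\gamma\,dt+\Omega^{1/2}dB,\qquad dq=d\gamma-q\,dt, \tag{5.1}$$

where $B$ is a standard Brownian motion.

**Proposition 5.1.** *For all large $K$, the index is $\rho=1/(2\lambda_{\max}(4\Omega^{-1}\mathcal C_q))$. If $\mathcal T=0$, then $\rho=1/2$. If $\mathcal T$ has a real eigenvalue $f$, then $\rho\le(2-f)/4$.*

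*Proof.* The mean update of $\gamma$ vanishes at the SCE for every $R$. Hence $A$ is block triangular and stable, and the $(\gamma,q)$ block of $\mathcal C$ is the stationary covariance of (5.1).

The set $D^\circ$ is the convex hull of the polars of the two constraints. The maximum in (4.1) is therefore attained on one of them. The safeguard contributes $O(K^{-2})$, which gives the formula.

If $w'\mathcal T=fw'$, then $(w'\gamma,w'q)$ solves the scalar version of (5.1). Its Lyapunov equation gives $w'\mathcal C_qw=w'\Omega w/(2(2-f))$. This proves the bound. When $\mathcal T=0$, the identity holds for every $w$ with $f=0$. □

Under the conditions of Proposition 4.3, a model without feedback therefore displaces every model with a real eigenvalue $f>0$, however well that model fits.

## 6. Applications

In Sargent's economy, unemployment and inflation are

$$u_n=u^*-\theta v_{2,n}+v_{1,n},\qquad \pi_n=x_n+v_{2,n}.$$

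Here $x_n$ is the inflation target and $\theta>0$. The shocks are independent with mean zero and variances $\sigma_1^2,\sigma_2^2>0$. The Bank minimizes $E(u^2+\pi^2)$ under its current model, and uses the test of Section 5.

### 6.1. Three Phillips Curves

The *vertical* model estimates mean unemployment and sets $x=0$. It has $\mathcal T=0$.

The *Classical* model fits $u=\gamma_0+\gamma_1\pi$ and sets $x=-\gamma_0\gamma_1/(1+\gamma_1^2)$. Its SCE has $\gamma_1=-\theta$ and $x=\theta u^*$.

The *Keynesian* model fits $\pi=\gamma_0+\gamma_1u$ and sets $x=\gamma_0/(1+\gamma_1^2)$. Its SCE slope is $\bar s=-\theta\sigma_2^2/\sigma_u^2$, where $\sigma_u^2=\sigma_1^2+\theta^2\sigma_2^2$, and its SCE target is $x=-u^*/\bar s$.

Describe each regression line by its height at the SCE mean of the regressor and by its slope. Differentiating the policy rules gives

$$\mathcal T_{\rm C}=\frac1{1+\theta^2}\begin{pmatrix}\theta^2&-\theta u^*\\0&0\end{pmatrix},\qquad \mathcal T_{\rm K}=\frac1{1+\bar s^2}\begin{pmatrix}1&u^*\\0&0\end{pmatrix}.$$

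Each matrix has an eigenvalue $f\in(0,1)$. By Proposition 5.1, both indices are below the vertical model's index of $1/2$.

CK conjecture in their Section 6.2.5 that the vertical model dominates this three-model class. For our test, the conjecture holds for all parameter values, under the conditions of Proposition 4.3 or Corollary 4.6(1). These include Gaussian shocks. With clipping, they include all shocks with four moments and nonsingular $\Omega$.

### 6.2. Classical vs. Keynesian Fits

With Gaussian shocks, $\Omega$ is diagonal in these coordinates. Rescale so that $\Omega=I$, and let $\chi$ be the off-diagonal entry of $\mathcal T$. Then $|\chi|=\theta|u^*|/((1+\theta^2)\sigma_2)$ in the Classical model, and $|\chi|=f|u^*|/\sigma_u$ in the Keynesian model. The Lyapunov equation for (5.1) gives

$$4\mathcal C_q=\begin{pmatrix}\dfrac2{2-f}+\dfrac{\chi^2}{(2-f)^2}&\dfrac{(1-f)\chi}{(2-f)^2}\\[2ex]\dfrac{(1-f)\chi}{(2-f)^2}&1\end{pmatrix}.$$

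At CK's values $u^*=5$, $\theta=1$ and $\sigma_1=\sigma_2=0.3$, the indices are as follows.

| Model | $f$ | Absolute value of $\chi$ | $\rho$ |
|---|---|---|---|
| Vertical | 0 | – | 0.5 |
| Classical | 0.5 | 8.33 | 0.0155 |
| Keynesian | 0.8 | 9.43 | 0.0079 |

Without the vertical model, the Classical model dominates. CK reach the opposite ranking by comparing rate functions in coefficient space. The choice of test can thus matter for which identification scheme survives.

## 7. Related Literature

The validation process and the dominance question are due to CK. Their analysis builds on Dupuis and Kushner (1989) and Cho, Williams, and Sargent (2002). Williams (2019) develops the large deviations theory of escapes within a single model.

The expression (4.1) is not new. It is the exit cost of a linear diffusion (Freidlin and Wentzell (2012)), and Kolyuzhnov, Bogomolova, and Slobodyan (2014) use diffusion approximations to compute escapes in learning models. The contribution here is to determine exactly when this expression governs model selection in the discrete, nonlinear, self-referential system.

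Condition (T) adapts the necessary and sufficient conditions for moderate deviations of i.i.d. sums in Ledoux (1992) and Eichelsbacher and Löwe (2003). Djellout (2002) treats martingales. Dupuis and Johnson (2015) prove finite-horizon moderate deviations for recursive algorithms under exponential moments. Wang et al. (2026) and Agrawal, Maguluri, and Zubeldia (2026) give recent tail bounds for stochastic approximation. Ranking models calls for matching upper and lower estimates of rejection times.

Proposition 4.5 reflects the competition between Gaussian fluctuations and one large summand described by Nagaev (1979). Imkeller and Pavlyukevich (2006) study exits caused by a single jump. Wang, Oh, and Rhee (2022) show that clipping heavy-tailed gradients changes which minima a stochastic gradient algorithm selects. Our use of clipping to obtain Gaussian exponents from finite variance follows the idea of Catoni (2012). The martingale approximation in Appendix A is Gordin's (1969).

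Ba (2026) and Jin (2026) study which models persist when a Bayesian agent switches according to Bayes factors. Their agents do not discount past data, and the selection mechanism is different.

## 8. Concluding Remarks

For small acceptance regions and contracting data, dominance needs neither exponential moments nor very large critical values. It does need the critical value to be compatible with the tails of the shocks, and (T) is the exact requirement for the index ranking to hold in every model class. An agent who does not know those tails can clip her scores.

Two questions remain open here. One is the case of large fixed regions with unbounded, serially dependent regressors. The other is how ties in the index are broken.

## Appendix A. Linearization

Fix a model and an initial state with $\beta_0\in\delta D$ and $|X_0|\le R_0$. The letter $C$ denotes constants that depend only on the primitives and $R_0$. Other dependence is shown by subscripts. Inequalities are asserted far enough along the sequence (2.1). Put

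$$b=\delta/\epsilon=c/\delta,\qquad n_\epsilon=\lceil1/\epsilon\rceil,\qquad\lambda=\sqrt\varrho.$$

A *window* is a set of dates $\{jn_\epsilon,\dots,(j+1)n_\epsilon-1\}$. An event is *negligible* if, for every $K$, its probability is eventually below $e^{-Kc}$, uniformly in the initial state and the window concerned.

### A.1. Truncation

Let $m$ be an admissible level. If $M<\infty$, take $m=a_0M$, with a small constant $a_0$ chosen below. Admissibility implies $m\to\infty$ and

$$m\delta\to0,\quad E[\xi^2;\xi>m]=o(m^2\delta^2),\quad E[\xi;\xi>m]=o(\delta),\quad P(\xi>m)=o(\delta^2). \tag{A.1}$$

Also $\epsilon m^2=(m\delta)^2/c\to0$ and $\epsilon m=o(\delta)$.

Call $W_n$ *large* if $\xi_n>m$, and put $\xi_n'=\xi_n1\{\xi_n>m\}$. Replace each large shock by an independent draw from the law of $W$ given $\xi\le m$. The resulting shocks $\bar W_n$ are i.i.d. and independent of the dates of the large shocks. Their law has a density with respect to that of $W$ which is at most 2 and tends to 1. Let $\mathcal F_n$ contain both sequences up to date $n$. With $\bar\xi_n$ the value of $\xi$ at $\bar W_n$, define

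$$\zeta_n=\sum_{j=0}^n\lambda^j\bar\xi_{n+1-j},\qquad\text{so that}\quad 1\le\zeta_n\le Cm,\quad\zeta_{n-i}\le\lambda^{-i}\zeta_n.$$

Take any coefficient path $y=(y_0,\dots,y_n)$ with $|y_j|\le r_0$. Generate data $x_j$ from $X_0$ using this path and the shocks $\bar W$. Let $\Phi_n(y)=G(y_n,x_n,\bar W_{n+1})$. Contraction and the chain rule give

$$1+|x_n|+|\bar W_{n+1}|\le C\zeta_n^{1/k},\qquad|\Phi_n|\le C\zeta_n,\qquad\Big\|\frac{\partial\Phi_n}{\partial y_{n-i}}\Big\|\le C\lambda^i\zeta_n. \tag{A.2}$$

For the last bound, when $i\ge1$, the factor $G_x$ contributes $C\zeta_n^{1-1/k}$, the factors $F_x$ contribute $\varrho^{i-1}$, and $F_\beta$ contributes $C\lambda^{-i}\zeta_n^{1/k}$. The same bounds hold for the original shocks and an infinite past. By dominated convergence, $g$ is continuously differentiable.

Write $\tilde X_n,\tilde G_n$ for the data and score obtained from the actual path $y=(\beta_j)$. Write $X_n^*,G_n^*$ for those obtained from $y=0$. Choose $a_0$ so that $|\tilde G_n|\le M$. For $n<\tau$, define $e_n$ by

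$$\beta_{n+1}-\beta_n=\epsilon(\tilde G_n+e_n).$$

**Lemma A.1.** *For $n<\tau$, we have $|e_n|\le\sum_{j=0}^n\min\{2M,\ C\varrho^j\xi'_{n+1-j}\}$.*

*Proof.* Let $u_n=\sum_{j=0}^n\varrho^j(\xi'_{n+1-j})^{1/k}$. Since $|\tilde X_n|\le Cm^{1/k}$, a large shock at date $i$ adds at most $C\xi_i^{1/k}$ to the gap between $X$ and $\tilde X$. Hence $|X_n-\tilde X_n|\le Cu_n$.

Clipping is 1-Lipschitz and does not affect $\tilde G_n$. If $W_{n+1}$ is not large, then

$$|e_n|\le Cu_n(u_n+m^{1/k})^{k-1}\le C(u_n^k+u_nm^{1-1/k}).$$

If it is large, then $u_n\ge m^{1/k}$, and the bound on $|G|$ gives $|e_n|\le Cu_n^k$.

By Jensen's inequality and $(\xi')^{1/k}m^{1-1/k}\le\xi'$, both bounds are at most $C\sum_j\varrho^j\xi'_{n+1-j}$. Finally, $|e_n|\le2M$, and $t\mapsto\min\{2M,t\}$ is subadditive. □

For a window $I$, let $U_I$ be the sum over $n\in I$ of the bound in Lemma A.1. It depends only on the large shocks.

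### A.2. Martingale Approximation

Let $\bar g$ be the stationary mean of $G_n^*$. Apply the argument of Lemma A.1 with coefficients frozen at zero and no clipping. Taking expectations and using $g(0)=0$ gives $|\bar g|\le CE\xi'=o(\delta)$.

Put $h(x)=\sum_{n\ge0}(E[G_n^*\mid X_0=x]-\bar g)$. Running two initial states with the same shocks shows that, uniformly in $m$,

$$|h(x)|\le C(1+|x|)^k,\qquad|h(x)-h(x')|\le C|x-x'|(1+|x|+|x'|)^{k-1}.$$

The variables

$$\Delta_n=G_n^*-\bar g+h(X_{n+1}^*)-h(X_n^*)$$

satisfy $E[\Delta_n\mid\mathcal F_n]=0$ and $|\Delta_n|\le C\zeta_n\le Cm$. Their conditional covariance is $\Sigma_m(X_n^*)$, where

$$\|\Sigma_m(x)\|\le C(1+|x|)^{2k},\qquad\|\Sigma_m(x)-\Sigma_m(x')\|\le C|x-x'|(1+|x|+|x'|)^{2k-1}. \tag{A.3}$$

The same construction with the original shocks gives a function $\Sigma_\infty$ whose stationary mean is the long-run covariance $\Sigma$. By dominated convergence, $h$ and $\Sigma_m$ converge pointwise to their untruncated versions as $m\to\infty$.

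### A.3. Averaging

A *partial sum* over a window will mean a sum from its first date up to some date in it.

**Lemma A.2.** *Fix $L$, $C_1$ and $\eta>0$. For $n\ge L$, let $Y_n$ be a function, the same for all $n$, of $\bar W_{n-L+1},\dots,\bar W_{n+1}$. Suppose $|Y_n|\le C_1m^2$ and $E|Y_n|\le C_1$. Let $u_n$ be $\mathcal F_{n-L}$-measurable with $|u_n|\le1$. Outside a negligible event, every partial sum of $\epsilon(Y_n-EY_n)u_n$ over a given window is at most $\eta$ in absolute value.*

*Proof.* Freedman's (1975) inequality states that a martingale starting at zero, with increments bounded by $B$ and total conditional variance at most $V$, ever reaches $\pm x$ with probability at most $2\exp(-x^2/(2V+2Bx))$.

Along each residue class modulo $L+1$, our summands are martingale differences. Both $B$ and $V$ are $O(\epsilon m^2)$. The conclusion follows because $1/(\epsilon m^2)=c/(m\delta)^2$ and $m\delta\to0$. □

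We draw one consequence now. For $\Lambda\ge0$ and $\Lambda'=(1-\lambda)\Lambda/2$, the Cauchy–Schwarz inequality gives

$$\zeta_n^21\{\zeta_n>\Lambda\}\le C\sum_j\lambda^j\,\bar\xi_{n+1-j}^2\,1\{\bar\xi_{n+1-j}>\Lambda'\}.$$

Multiply by $\epsilon$ and sum over a window. Shocks that precede the window contribute $O(\epsilon m^2)$. Apply Lemma A.2 with $L=0$ to the others. For every $\eta>0$ there is then a $\Lambda$ such that, outside a negligible event,

$$\epsilon\sum_{n\in I}\zeta_n^2\le C,\qquad\epsilon\sum_{n\in I}\zeta_n^21\{\zeta_n>\Lambda\}\le\eta. \tag{A.4}$$

### A.4. The Linear Approximation

For $n<\tau$, define $r_n$ by

$$\beta_{n+1}=(I+\epsilon A)\beta_n+\epsilon\Delta_n+\epsilon r_n. \tag{A.5}$$

**Lemma A.3.** *Fix $\eta\in(0,1)$ and a window $I$. Outside a negligible event:*

*(i) every partial sum of $\epsilon(\Sigma_m(X_n^*)-\Sigma)$ over $I$ has norm at most $C\eta$;*

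*(ii) if $U_I\le\eta b$, every partial sum of $\epsilon r_n$ over $I$ that involves only dates $n<\tau$ has norm at most $C\eta\delta$.*

*Proof.* Choose $\Lambda$ as in (A.4), and work on the event where (A.4) holds. For $n\ge L$, restart the data recursion from zero at date $n-L$. Let $\Phi_n^L(y)$ be the resulting score, and let $X_n^L$ be the resulting data when $y=0$. Put

$$J_n^L=\sum_{i\le L}\frac{\partial\Phi_n^L}{\partial y_{n-i}}(0).$$

Both $J_n^L$ and $\Sigma_m(X_n^L)$ satisfy the hypotheses of Lemma A.2, entry by entry. If first $m\to\infty$ and then $L\to\infty$, their means converge to $A$ and $\Sigma$, by (A.2), (A.3) and dominated convergence. Take $L$ so large that the means are eventually within $\eta$ of these limits.

(i) We have $|X_n^*-X_n^L|\le\varrho^L|X_{n-L}^*|\le C\lambda^L\zeta_n^{1/k}$. By (A.3),

$$\|\Sigma_m(X_n^*)-\Sigma_m(X_n^L)\|\le C\lambda^L\zeta_n^2.$$

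Take $L$ so that $\lambda^L\le\eta$, and apply (A.4) and Lemma A.2. Dates $n<L$ contribute $O(\epsilon m^2)$.

(ii) We claim that, for $L$ large and then $\delta$ small, on $\{\zeta_n\le\Lambda\}$,

$$\Big\|\sum_i\frac{\partial\Phi_n}{\partial y_{n-i}}(y)-J_n^L\Big\|\le\eta\quad\text{whenever }\max_j|y_j|\le C\delta.$$

By (A.2), the terms with $i>i_0$ contribute at most $C\Lambda\lambda^{i_0}$. Choose $i_0$ to make this less than $\eta/2$. The other terms are continuous functions of the coefficients, data and shocks at the last $i_0+1$ dates. These arguments lie in a compact set determined by $\Lambda$ and $i_0$. The two data paths differ there by at most $C_{\Lambda,i_0}(\lambda^L+\delta)$. Uniform continuity proves the claim.

Take $L$ so large that $\Lambda\lambda^L\le\eta$ as well. Integrate the derivative of $\Phi_n$ along the segment from $0$ to $(\beta_j)$. For $L\le n<\tau$ this gives

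$$|\tilde G_n-G_n^*-J_n^L\beta_{n-L}|\le C\eta\delta+C\delta\zeta_n1\{\zeta_n>\Lambda\}+C\Lambda\sum_{j=n-L}^{n-1}|\beta_{j+1}-\beta_j|.$$

Multiply by $\epsilon$ and sum over the window. By (A.4), the first two terms total at most $C\eta\delta$.

Before $\tau$, the total variation of $\beta$ within the window is at most $C\epsilon\sum_I\zeta_n+\epsilon U_I\le C$. Each earlier increment is at most $C\delta$. The third term therefore totals at most $C_{\Lambda,L}\epsilon=o(\delta)$. Dates $n<L$ contribute $O(\epsilon m\delta)=o(\delta)$.

Now apply Lemma A.2, with weights given by the coordinates of $\beta_{n-L}1\{n-L<\tau\}/(C\delta)$. It replaces $J_n^L$ by its mean, and hence by $A$, at a cost of $C\eta\delta$. The variation bound replaces $\beta_{n-L}$ by $\beta_n$ at a cost of $o(\delta)$. So the partial sums of $\epsilon(\tilde G_n-G_n^*-A\beta_n)$ are at most $C\eta\delta$.

Finally,

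$$r_n=(\tilde G_n-G_n^*-A\beta_n)+e_n+\bar g+h(X_n^*)-h(X_{n+1}^*).$$

The terms $e_n$ contribute at most $\epsilon U_I\le\eta\delta$. The term $\bar g$ contributes $o(\delta)$. The last two terms telescope to $O(\epsilon m)=o(\delta)$. □

## Appendix B. Rejection Probabilities

Call a window *good* if the conclusions of Lemma A.3 hold and $U_I\le\eta b$. Put

$$\Gamma=I+\epsilon A,\qquad Z_n=\epsilon\sum_{j<n}\Gamma^{n-1-j}\Delta_j,\qquad\mathcal C_T=\int_0^Te^{As}\Sigma e^{A's}ds.$$

Then $\mathcal C_T$ increases to $\mathcal C$, and $\|\Gamma^n\|\le Ce^{-a\epsilon n}$ for some $a>0$.

Suppose all windows that meet $[0,n-1]$ are good. Solve (A.5), sum by parts within each window, and add the resulting geometric series. This gives

$$|\beta_n-\Gamma^n\beta_0-Z_n|\le C\eta\delta\qquad\text{if }n\le\tau. \tag{B.1}$$

For $v\in D^\circ$, put $u_j=(\Gamma')^{n-1-j}v$. The same summation gives

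$$\Big|\epsilon\sum_{j<n}u_j'\Sigma_m(X_j^*)u_j-v'\mathcal C_{\epsilon n}v\Big|\le C\eta. \tag{B.2}$$

Only part (i) of Lemma A.3 is needed for (B.2).

Since $\delta|\Delta_j|\le Cm\delta\to0$, for each fixed $t$ we have, uniformly,

$$\kappa_j(t):=\log E[e^{t\delta u_j\cdot\Delta_j}\mid\mathcal F_j]=(1+o(1))\frac{t^2\delta^2}2u_j'\Sigma_m(X_j^*)u_j\ge0. \tag{B.3}$$

The process $\exp\sum_{j<n'}(t\delta u_j\cdot\Delta_j-\kappa_j(t))$, for $0\le n'\le n$, is a martingale with mean one.

**Lemma B.1.** *Let $M=\infty$ or let $M$ be admissible. For each $\eta_0>0$ there is an integer $T$ such that, eventually,*

$$P(\tau\le Tn_\epsilon)\ge e^{-(\rho+\eta_0)c}$$

*from every state with $\beta_0\in\delta D$ and $|X_0|\le R_0$.*

*Proof.* Let $v$ attain the maximum in (4.1). Put $n=Tn_\epsilon$ and $\sigma^2=v'\mathcal C_Tv>0$.

Let $Y$ be the sum $v\cdot Z_n/\delta=(\epsilon/\delta)\sum_{j<n}u_j\cdot\Delta_j$, stopped just before $\epsilon\sum_ju_j'\Sigma_m(X_j^*)u_j$ first exceeds $\sigma^2+1$. The stopping rule is predictable. By (B.2), $Y=v\cdot Z_n/\delta$ outside a negligible event.

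Let $\kappa(t)$ be the corresponding stopped sum of the $\kappa_j(t)$, and put $\mathcal E_t=e^{tcY-\kappa(t)}$. Then $E\mathcal E_t=1$ and $0\le\kappa(t)\le C_tc$. Hence $E\mathcal E_t^2\le e^{C_{2t}c}$. By the Cauchy–Schwarz inequality, a negligible event remains negligible under the measure with density $\mathcal E_t$.

Equations (B.2) and (B.3) hold for every $\eta$. Therefore

$$c^{-1}\log Ee^{tcY}=c^{-1}\log E[\mathcal E_te^{\kappa(t)}]\to t^2\sigma^2/2\qquad\text{for all real }t.$$

The Gärtner–Ellis theorem (Dembo and Zeitouni (1998, Theorem 2.3.6)) turns this limit into the bound $P(Y>x)\ge\exp(-c\,x^2/(2\sigma^2)-o(c))$ for each $x>0$.

The event that no shock up to date $n$ is large is independent of $Y$. By (A.1), it has probability $(1-o(\delta^2))^n=e^{-o(c)}$. On this event, $U_I=0$ for the first $T$ windows.

Take $x=1+C'(\eta+e^{-aT})$, with $C'$ a large constant. Suppose that $v\cdot Z_n>x\delta$, the first $T$ windows are good, and $\tau>n$. Then (B.1) gives $v\cdot\beta_n>\delta$, which contradicts $\beta_n\in\delta D$. Subtracting the negligible events, we obtain

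$$P(\tau\le n)\ge\exp\big(-c\,x^2/(2\sigma^2)-o(c)\big).$$

As $\eta\to0$ and $T\to\infty$, we have $x^2/(2\sigma^2)\to\rho$. □

**Lemma B.2.** *Start from a state as in Assumption 3.3, and fix $\eta_0>0$. Eventually, for all integers $J\ge1$,*

$$P(\tau\le Jn_\epsilon)\le J\big(e^{-(\rho-\eta_0)c}+p\big).$$

*Under (a) or (b) of Proposition 4.2, one can take $p=0$. If $M=\infty$ and $P(\xi>t)$ is regularly varying with index $-\alpha<-2$, one can take $p=C_{\eta_0}n_\epsilon P(\xi>b)$.*

*Proof.* *Step 1: good windows.* Let $\|z\|_D=\max_{v\in D^\circ}v\cdot z$. This function is Lipschitz and comparable to $|z|$, and $D=\{\|z\|_D<1\}$. Choose a finite subset of $D^\circ$ on which the maximum is always at least $(1-\eta)\|z\|_D$. Choose also a grid of dates with spacing $\lceil\eta/\epsilon\rceil$.

Suppose $\tau\le Jn_\epsilon$ and the first $J+2$ windows are good. By (B.1) and the starting condition, $\|Z_\tau\|_D\ge(1-C\eta)\delta$. Let $n$ be the first grid date with $n\ge\tau$. Since $\|\Gamma^{n-\tau}-I\|\le C\eta$, some $v$ in the finite subset satisfies

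$$\epsilon\sum_{j<\tau}u_j\cdot\Delta_j=v\cdot\Gamma^{n-\tau}Z_\tau\ge(1-C\eta)\delta.$$

Consider the exponential martingale for this pair $(n,v)$, with $t=2\rho$. We have $v'\mathcal C_{\epsilon n}v\le1/(2\rho)$. By (B.2) and (B.3), the martingale's value at $\tau$ is at least

$$\exp\big(c[2\rho-\rho-C\eta]\big).$$

There are at most $C_\eta J$ pairs $(n,v)$. By Doob's maximal inequality, the event under consideration has probability at most $C_\eta Je^{-(\rho-C\eta)c}$.

*Step 2: large shocks.* It remains to bound the probability that $U_I>\eta b$ in one of these windows. Put

$$\psi(z)=\sum_{j\ge0}\min\{2M,C\varrho^jz\}.$$

Grouping the terms of $U_I$ by shock gives $U_I=\sum_i\psi_i(\xi_i')$, where $0\le\psi_i\le\psi$ and $\sum_i\psi_i\le n_\epsilon\psi$. Convexity gives $e^{t\psi_i}-1\le(\psi_i/\psi)(e^{t\psi}-1)$ for $t>0$.

Fix a cap $\bar b\le\infty$. A shock in a given window exceeds it with probability at most $n_\epsilon P(\xi>\bar b)$. By independence and Markov's inequality, the probability that $U_I>\eta b$ while no shock so far exceeds the cap is at most

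$$\exp\Big\{-t\eta b+n_\epsilon E\big[e^{t\psi(\xi)}-1;\ m<\xi\le\bar b\big]\Big\}. \tag{B.4}$$

*Case (a).* Here $\psi(z)=Cz$. Take $\bar b=b$ and $t=K\delta$, with $K$ arbitrary. By (A.1) and (T), the expectation in (B.4) is at most

$$e^{CK}P(\xi>m)+\sum_{s=1}^{\lfloor c\rfloor}e^{CK(s+1)}P(\xi>s/\delta)=o(\delta^2).$$

So (B.4) is at most $e^{-K\eta c+o(c)}$. Condition (T) at $s=c$ shows that exceeding the cap is also negligible.

*Case (b).* Take $\bar b=\infty$ and $t=K\delta$. For $z>m$, we have $\psi(z)\le CM(1+\log(z/m))$. Since $M\delta\to0$, eventually $e^{t\psi(z)}\le2(z/m)^2$ for all $z>m$. By (A.1), the expectation is again $o(\delta^2)$, and (B.4) is negligible.

*Regular variation.* Take $\bar b=\eta'b$ and $t=2(\alpha+2)(\log b)/(\eta b)$. Values $\xi\le1/t$ contribute at most

$$Cn_\epsilon t\,E[\xi;\xi>m]=o(tb)$$

to the exponent. Since $n_\epsilon\le b^2$, the other values contribute at most

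$$n_\epsilon e^{Ct\eta'b}P(\xi>1/t)\le b^{\,2+C_\eta\eta'-\alpha+o(1)}.$$

This tends to zero when $\eta'$ is small. Thus (B.4) is at most $b^{-\alpha-2}\le P(\xi>b)$. Regular variation also gives $P(\xi>\eta'b)\le C_{\eta'}P(\xi>b)$.

Sum these bounds, and the negligible events of Lemma A.3, over $J+2\le3J$ windows. Taking $\eta$ small relative to $\eta_0$ completes the proof. □

## Appendix C. Proofs of Propositions 4.2, 4.3 and 4.5, and Corollary 4.6

Before rejection, $E[|X_{n+1}|\mid\mathcal F_n]\le\varrho|X_n|+C$, with $C$ independent of $R_0$. Enlarge $R_0$, if necessary, so that this is at most $\lambda|X_n|$ whenever $|X_n|>R_0$.

**Lemma C.1.** *Suppose $P(\tau\le n)\ge q>0$ from every state with $\beta_0\in\delta D$ and $|X_0|\le R_0$. Then $(E\tau^2)^{1/2}\le Cn/q$ from every such state.*

*Proof.* Divide time into cycles. Each cycle runs for $n$ periods and then continues until $|X|\le R_0$. It ends at once if the model is rejected.

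We have $E[|X_n|;\tau>n]\le C$. The additional wait therefore exceeds $j$ with probability at most $C\lambda^j$. So the length of each cycle has conditional second moment at most $Cn^2$.

The $i$th cycle begins with probability at most $(1-q)^{i-1}$. Minkowski's inequality gives $(E\tau^2)^{1/2}\le Cn\sum_{i\ge1}(1-q)^{(i-1)/2}\le Cn/q$. □

**Lemma C.2.** *Fix $\epsilon$ and $c$. Suppose that, over all starting states, $0<\underline t_i\le E\tau_i\le\bar t_i$ and $E\tau_i^2$ is bounded. Then, almost surely, every long-run share vector satisfies*

$$\underline\pi\,\underline t_i/\bar t_j\le\bar p_i/\bar p_j\le\bar t_i/(\underline\pi\,\underline t_j).$$

*Proof.* Apply the strong law for martingale differences with bounded second moments twice. First, among the first $L$ selections, model $i$ is chosen between $\underline\pi L-o(L)$ and $L$ times. Second, its total tested time in these spells differs by $o(L)$ from the sum of the conditional means. That time therefore lies between $\underline\pi\,\underline t_iL-o(L)$ and $\bar t_iL+o(L)$. The length of the $L$th spell is $o(L)$, so an unfinished spell has no effect. □

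**Proof of Propositions 4.2 and 4.3.** Lemmas B.1 and C.1 give $(E\tau^2)^{1/2}\le C_\eta\epsilon^{-1}e^{(\rho+\eta)c}$ for each $\eta>0$. This proves the upper bound on the mean. Markov's inequality gives the upper bound in probability.

Under (a) or (b), apply Lemma B.2 with $\eta_0=\eta<\rho/2$ and $J=\lceil e^{(\rho-2\eta)c}\rceil$. It shows that $P(\tau>Jn_\epsilon)\to1$, which gives both lower bounds. Proposition 4.3 follows from Lemma C.2. □

**Proof of Proposition 4.5.** Let $q=e^{-(\rho-\eta)c}+p$ be the bound in Lemma B.2. For $\eta<\rho$ it tends to zero, because $n_\epsilon\le b^2$ and $\alpha>2$. Taking $J=\lfloor1/(2q)\rfloor$ gives $E\tau\ge n_\epsilon/(8q)$. This is the lower bound in (4.2).

The first upper bound was proved above. For the second, any score larger than $b\,\mathrm{diam}(D)$ causes immediate rejection. By exposure and regular variation, this has probability at least $P(\xi>b)/C$ whenever $|X|\le R_0$. Apply Lemma C.1 with $n=1$.

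Regular variation also gives

$$\log\frac\epsilon{P(\xi>b)}=\Big(\frac\alpha2-1+o(1)\Big)\log\frac1\epsilon+O(\log c).$$

In case 1, the right side eventually exceeds $(\rho_2+\eta)c$ for some $\eta>0$. By (4.2), model 1's mean survival time exceeds every other model's by a factor that tends to infinity.

In case 2, the right side is eventually below $(\rho_2-\eta)c$ for some $\eta>0$. Models 1 and 2 then have mean survival times of order $1/P(\xi>b)$, and no model has a mean of larger order. Lemma C.2 gives both conclusions. □

**Proof of Corollary 4.6.** Under the stated hypotheses, our bounds on $E\tau_i$ hold along every sequence (2.1). For each $\eta$, they therefore hold whenever $c\ge c_0$ and $\delta\le\delta_0$, for suitable $c_0$ and $\delta_0$. Otherwise one could construct a sequence (2.1) that violates them. With $\delta\le\delta_0$ fixed and $\epsilon\to0$, we eventually have $c=\delta^2/\epsilon\ge c_0$.

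For part 1, take $\eta$ below a third of the gap between the two largest indices. For part 2, take $\eta<\min_i\rho_i$. Every model then has a mean survival time of order $1/P(\xi>\delta/\epsilon)$. Apply Lemma C.2. □

## Appendix D. Proof of Proposition 4.4

Since (T) fails, there are a constant $K\ge0$, a subsequence, and numbers $s\in[1,c]$ such that

$$p:=P(\xi>s/\delta)\ge\delta^2e^{-Ks}.$$

In particular, $\xi$ is unbounded. Finite variance gives $p=o(\delta^2)$.

Both models have $F=0$ and $D=(-1,1)$. Their scores are

$$G_1=\xi-E\xi-a\beta,\qquad G_2=\xi^{-1}-E\xi^{-1}-a'\beta.$$

Their indices are $\rho_1=a/\mathrm{Var}(\xi)$ and $\rho_2=a'/\mathrm{Var}(\xi^{-1})$. Choose $a\ge1$ so large that

$$\rho_1/2>6K+6\log(12a),$$

and then choose $a'$ so that $\rho_2=\rho_1/2$.

Model 2 can be viewed as driven by the bounded shock $\xi^{-1}$, for which (T) holds. Proposition 4.2 gives $c^{-1}\log(\epsilon E\tau_2)\to\rho_2$.

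For model 1, put $n=\lfloor1/(a\epsilon)\rfloor$. If $\tau_1>n$, then

$$\epsilon\sum_{i=1}^n(\xi_i-E\xi)=\beta_n-\beta_0+a\epsilon\sum_{i<n}\beta_i<3\delta.$$

So rejection occurs by date $n$ whenever $\sum_{i\le n}(\xi_i-E\xi)\ge3b$.

Let $j=\lceil5c/s\rceil$. Then $j\le6c/s$, and eventually $j\le n$ and $np/j\ge e^{-Ks}/(12a)$. The probability that exactly $j$ of the $n$ shocks exceed $s/\delta$ is

$$\binom njp^j(1-p)^{n-j}\ge\Big(\frac{np}j\Big)^je^{-o(c)}\ge\exp\big\{-6c(K+\log(12a))-o(c)\big\}.$$

Condition on the dates of these $j$ shocks. They contribute at least $j(s/\delta-E\xi)\ge4b$ to the centered sum.

The other centered terms are independent with bounded variance. Each has mean at least $-E[\xi;\xi>1/\delta]=-o(\delta)$. Their sum therefore has mean at least $-o(b)$ and variance $O(1/\epsilon)=o(b^2)$. By Chebyshev's inequality, it exceeds $-b$ with probability at least $1/2$.

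This bounds $P(\tau_1\le n)$ from below, uniformly in the initial state. By Lemma C.1, along the subsequence,

$$\limsup c^{-1}\log(\epsilon E\tau_1)\le6K+6\log(12a)<\rho_2.$$

Lemma C.2 shows that model 2 is dominant along the subsequence. □
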